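\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\nnz}{{\tt nnz}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Leverage scores of tall sparse matrices\\ below the cost of a random projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standard algorithms for the leverage scores of a tall $n\times d$ matrix $A$ end by computing the row norms of a product $AX$. If $X$ has $r$ columns this takes $r$ operations per nonzero of $A$, and relative error $\epsilon$ calls for $r\geq\epsilon^{-2}$. We lower this cost in two ways. First, for $r=d^\rho$ and any fixed $\delta>0$, we multiply integer matrices of these shapes exactly in time $\nnz(A)^{1-\rho}(nd)^{\rho}d^\delta+\mathrm{poly}(d)$, up to a factor that depends on the bit length. With $d^\alpha$ nonzeros per row on average, all leverage scores can then be approximated with about $\epsilon^{-2(1-\alpha)}$ operations per nonzero. Second, we give an estimator that computes no row norms. It attains relative error $\epsilon$ on every row of at least average leverage in time $\mathcal{O}(\nnz(A)+n^{1+\delta}\epsilon^{-2})+\mathrm{poly}(d)$, so that its cost per nonzero depends on neither $\epsilon$ nor $n$.
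\end{abstract}

\section{Introduction}

This paper is about the time needed to approximate the statistical leverage scores of a sparse matrix $A\in\R^{n\times d}$ with $n\gg d$. If $a_i^\top$ is the $i$-th row of $A$, its score is
\[
\theta_i=a_i^\top(A^\top A)^\dagger a_i ,
\]
the $i$-th diagonal element of the hat matrix $AA^\dagger$. The usual method \cite{CW,DMMW,NN} sketches $A$ to obtain an approximate orthogonalizer, multiplies it by a Johnson--Lindenstrauss matrix to get some $X\in\R^{d\times r}$ with $r=\mathcal{O}(\epsilon^{-2}\log n)$, and returns the squared row norms of $AX$.

Sobczyk and Gallopoulos \cite[Section 2.1]{SG} pointed out that the last step is the expensive one, and called this the curse of the row norms computation. Their bound for it is
\begin{equation}\label{eq:curse}
\mathcal{O}\left(\min\{\nnz(A)\,r,\ \nnz_2(A)+d^2r\}\right),\qquad \nnz_2(A)=\sum_i\nnz(a_i)^2 .
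\end{equation}
Fast rectangular matrix multiplication offers a third option, of cost close to $nd$, but it makes no use of sparsity. We show that sparsity and fast matrix multiplication can be exploited together at every polynomial density, and that for rows of at least average leverage the row norms can be avoided.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $I_b$ for the identity of order $b$, $e_i$ for a standard basis vector, $\otimes$ for the Kronecker product and $\F_q$ for the field with $q$ elements. An unmarked norm is the $2$-norm. Throughout, $n\geq d\geq2$ and $A$ has no zero row, so that
\[
\nnz(A)=n\,d^{\alpha}\quad\text{for some }\alpha\in[0,1].
\]
The rank of $A$ is $k$, and $\kappa=\|A\|\|A^\dagger\|$. We count arithmetic operations and comparisons on real numbers, together with the usual operations on indices. The parameter $\delta\in(0,1]$ is an arbitrary constant. Hidden constants and the degree of $\mathrm{poly}(d)$ depend only on $\delta$.

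\subsection{Contributions}

\subsubsection*{Products of tall sparse matrices with dense matrices}
Let $A$ and $X$ have integer entries, and let $X$ have $r=d^\rho\leq d$ columns. Our main result, Theorem \ref{thm:product}, computes $AX$ exactly and deterministically in time
\begin{equation}\label{eq:main}
\nnz(A)\,r^{1-\alpha}\;=\;\nnz(A)^{1-\rho}(nd)^{\rho}\;=\;n\,d^{\,\alpha+\rho-\alpha\rho}.
\end{equation}
Here we omit a factor $d^\delta$, an additive $\mathrm{poly}(d)$ and the square of the bit length. The better of the sparse and the dense algorithm has exponent $\min\{\alpha+\rho,1\}$ in place of $\alpha+\rho-\alpha\rho$. The new exponent is smaller in the whole open square $0<\alpha,\rho<1$, and on the four sides of the square it matches the size of the input or the output. For $\alpha=\rho=1/2$ the cost per row falls from $d$ to $d^{3/4}$.

The closest earlier result is the recent algorithm of Alman and Vassilevska Williams \cite{AV}; see Table \ref{tab:products}. It does not need a tall matrix, but it saves only a small power on the term $nd$. It therefore improves on \eqref{eq:curse} only when $\nnz(A)r$ is close to $nd$ or larger.

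\begin{table}[htb]
\centering\small
\caption{Leading cost of multiplying a tall sparse $n\times d$ integer matrix by a dense $d\times r$ matrix. Factors $d^\delta$ and the dependence on the bit length are omitted.}
\label{tab:products}
\begin{tabular}{lll}\hline
Algorithm & Complexity & Range\\\hline
Direct & $\nnz(A)\,r$ & all $r$\\
Dense \cite{LR} & $nd$ & $r\leq d$\\
\cite[Thm.~3]{AV}, transposed & $\nnz(A)\,r^{0.437}+nd\,r^{-0.063}$ & $r\leq d^{1/18}$\\
Alg.~\ref{alg:product}, Thm.~\ref{thm:product} & $\nnz(A)\,r^{\lambda}+n\,d^{1-\lambda}r^\lambda$ & $r\leq d$, any $\lambda\in[0,1]$\\\hline
\end{tabular}
\end{table}

\subsubsection*{Leverage scores}
Section \ref{sec:ls} gives two algorithms, which Table \ref{tab:ls} compares with earlier ones.
\begin{itemize}
\item[--] Algorithm \ref{alg:all} approximates every score to relative error $\epsilon$. By \eqref{eq:main} it spends about $\epsilon^{-2(1-\alpha)}$ operations per nonzero. With $\sqrt d$ nonzeros per row this is $1/\epsilon$ instead of $1/\epsilon^2$.
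\item[--] Algorithm \ref{alg:diag} spends $\mathcal{O}(1)$ operations per nonzero and has error at most $\epsilon\sqrt{\theta_i\,k/n}$ on every row. The average score is $k/n$, so this is relative error $\epsilon$ on all rows of at least average leverage. It also gives relative error $\epsilon/2$ for all the regularized scores $\theta_i+k/n$, and total error at most $\epsilon\sum_i\theta_i$.
\end{itemize}

\begin{table}[htb]
\centering\small
\caption{Leverage scores of tall matrices with $\nnz(A)=nd^\alpha$ and $\epsilon\geq d^{-1/2}$. Only the leading terms for $n\geq\mathrm{poly}(d)$ are shown.}
\label{tab:ls}
\begin{tabular}{llll}\hline
Algorithm & Complexity & Success prob. & $|\tilde\theta_i-\theta_i|$\\\hline
\cite{SG} & $\nnz_2(A)$ & deterministic & $0$\\
Dense, via \cite{LR} & $nd^{1+\delta}$ & deterministic & $0$\\
\cite{CW,NN} & $\nnz(A)\,\epsilon^{-2}\log n$ & constant & $\epsilon\theta_i$\\
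Alg.~\ref{alg:all}, Thm.~\ref{thm:all} & $\nnz(A)\,\epsilon^{-2(1-\alpha)}d^\delta\log^3(n\kappa)$ & $0.9$ & $\epsilon\theta_i$\\
Alg.~\ref{alg:diag}, Thm.~\ref{thm:diag} & $\nnz(A)+n^{1+\delta}\epsilon^{-2}$ & $1-1/n$ & $\epsilon\sqrt{\theta_ik/n}$\\\hline
\end{tabular}
\end{table}

\section{Tools}

\subsection{Rectangular matrix multiplication}
Let $\omega(1,1,\tau)$ be the exponent of multiplying an $N\times N$ matrix by an $N\times N^\tau$ matrix. Lotti and Romani proved that $\omega(1,1,\tau)-\tau\to1$ as $\tau\to\infty$. Cutting the long dimension into blocks gives the following form of their theorem.

\begin{lemma}[\cite{LR}]\label{lem:LR}
For every $\eta>0$ there is a constant $C$ such that a matrix product with dimensions $N,N,M$, in any order, takes $\mathcal{O}(MN^{1+\eta}+N^C)$ operations.
\end{lemma}

\subsection{Sketching}
A CountSketch $S\in\R^{M\times n}$ has one nonzero in each column $i$. This nonzero is a uniform sign $\xi_i$ in a uniform row $h(i)$, and all choices are independent. The product $SA$ takes $\mathcal{O}(\nnz(A)+Md)$ operations. The next bound is standard \cite{CW,NN}.

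\begin{lemma}\label{lem:moment}
For fixed matrices $B,B'$ with $n$ rows,
$\E\|B^\top(S^\top S-I)B'\|_F^2\leq2\|B\|_F^2\|B'\|_F^2/M$.
\end{lemma}
\begin{proof}
It suffices to treat single columns $x,y$. We have
\[
x^\top(S^\top S-I)y=\sum_{i<j}\xi_i\xi_j\,\mathbf{1}[h(i)=h(j)]\,(x_iy_j+x_jy_i).
\]
The terms have mean zero and are uncorrelated, and $\sum_{i<j}(x_iy_j+x_jy_i)^2\leq2\|x\|^2\|y\|^2$.
\end{proof}

Let $U\in\R^{n\times k}$ be an orthonormal basis of $\mathrm{range}(A)$, with rows $u_i^\top$, so that $\theta_i=\|u_i\|^2$. Put $\Delta=U^\top(S^\top S-I)U$. Lemma \ref{lem:moment} and Markov's inequality give
\begin{equation}\label{eq:ose}
\mathbb{P}[\|\Delta\|>\eta]\leq 2k^2/(M\eta^2).
\end{equation}
If $\|\Delta\|<1$ then $SU$ has full column rank. Writing $A=UB$ with $B$ of full row rank, we then have $(SA)^\dagger=B^\dagger(SU)^\dagger$, and so
\begin{equation}\label{eq:pinv}
A(SA)^\dagger=U(I+\Delta)^{-1}U^\top S^\top .
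\end{equation}

\begin{lemma}[\cite{Ach}]\label{lem:JL}
Fix $n$ vectors in $\R^M$ and $\eta\in(0,1)$. Let $\Pi\in\R^{M\times r}$ have independent uniform entries $\pm1/\sqrt r$, for a suitable $r=\mathcal{O}(\eta^{-2}\log n)$. With probability at least $0.95$, the map $\Pi^\top$ preserves the norms of all $n$ vectors up to a factor $1\pm\eta$.
\end{lemma}

\subsection{Sums along lines}
We also use the local decoding rule of Reed--Muller codes \cite{BF}.

\begin{lemma}\label{lem:line}
If $f$ is a polynomial over $\F_q$ of total degree at most $q-2$, then for all points $u,z$,
\[
f(u)=-\sum_{\tau\in\F_q\setminus\{0\}}f(u+\tau z).
\]
\end{lemma}
\begin{proof}
The polynomial $\tau\mapsto f(u+\tau z)$ has degree at most $q-2$, and $\sum_{\tau\in\F_q}\tau^j=0$ for $0\leq j\leq q-2$.
\end{proof}

\section{Sparse factorizations of repeated matrices}\label{sec:fact}

Concatenate $b$ rows of $A$ into one row vector. Multiplying each of them by $X$ amounts to multiplying this vector by $I_b\otimes X$. We will write that matrix as a sparse factor with few columns times an arbitrary factor. The sparse factor is cheap to apply to a sparse vector. The other factor is the same for all groups of $b$ rows, so Lemma \ref{lem:LR} applies to it.

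\begin{definition}
A $(t,N)$-factorization of a matrix $T$ is an identity $T=QF$ in which $Q$ has at most $t$ nonzeros in each row and at most $N$ columns.
\end{definition}

Equivalently, there are $N$ linear forms in a vector $y$ such that every entry of $Ty$ is a linear combination of $t$ of them. A single generic $d\times r$ matrix has no useful factorization, since counting parameters gives $dt+Nr\geq dr$. The gain has to come from the repetition of $X$. We first treat a twisted product, in which each row of $X$ groups the input into vectors in its own way, and then remove the twist.

\subsection{A twisted product}
Fix a field $\F$ and positive integers $m,p,s$. Let $W$ be the group of bit strings indexed by $[m]\times[p]\times[s]$, with addition modulo $2$. For $u\in[p]^m$, $\ell\in[s]^m$ and $P\subseteq[m]$ define
\[
v_P(u,\ell)=\sum_{i\in P}e_{(i,u_i,\ell_i)}\in W,\qquad v(u,\ell)=v_{[m]}(u,\ell).
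\]
A matrix $Y\in\F^{[p]^m\times[s]^m}$ defines a linear map $T_Y$ on arrays $y:[s]^m\times W\to\F$ by
\begin{equation}\label{eq:twist}
(T_Yy)(u,w)=\sum_{\ell\in[s]^m}Y_{u,\ell}\;y\big(\ell,\,w+v(u,\ell)\big),\qquad u\in[p]^m,\ w\in W.
\end{equation}
Without the shift $v(u,\ell)$ this map would be $I_{|W|}\otimes Y$.

\begin{lemma}\label{lem:twist}
For every $Y$ and every $g\in\{0,\dots,m\}$, the map $T_Y$ has a
$\big(2^ms^g,\ 2^mp^{m-g}s^g|W|\big)$-factorization.
\end{lemma}
\begin{proof}
Read the bits of $w\in W$ as the elements $0,1$ of $\F$, and put
\[
Z(w)=\sum_{u,\ell}Y_{u,\ell}\prod_{i=1}^m w_{(i,u_i,\ell_i)},\qquad
\chi_P(u,\ell,w)=\prod_{i\in P}\big(2w_{(i,u_i,\ell_i)}-1\big)\in\{\pm1\}.
\]
We claim that for all $u,\ell,w$,
\begin{equation}\label{eq:diff}
Y_{u,\ell}=\chi_{[m]}(u,\ell,w)\sum_{P\subseteq[m]}(-1)^{|P|}Z\big(w+v_P(u,\ell)\big).
\end{equation}
Consider the monomial of $Z$ indexed by $(u',\ell')$. Its alternating sum over $P$ is a product over $i\in[m]$. The $i$-th factor is the bit $w_{(i,u'_i,\ell'_i)}$ minus the value of that bit after position $(i,u_i,\ell_i)$ is flipped. It is zero unless $(u'_i,\ell'_i)=(u_i,\ell_i)$, in which case it equals $2w_{(i,u_i,\ell_i)}-1$. Only the monomial $(u,\ell)$ survives, and \eqref{eq:diff} follows because $\chi_{[m]}^2=1$.

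Substituting \eqref{eq:diff} in \eqref{eq:twist} gives $T_Y=\sum_P(-1)^{|P|}T^P$, where
\[
(T^Py)(u,w)=\sum_{\ell}\chi_{[m]}(u,\ell,w)\,Z\big(w+v_P(u,\ell)\big)\,y\big(\ell,w+v(u,\ell)\big).
\]
It suffices to give each $T^P$ an $(s^g,\,p^{m-g}s^g|W|)$-factorization.

Choose $G\subseteq[m]$ of size $g$ such that $P\subseteq G$ if $|P|\leq g$, and $G\subseteq P$ otherwise. Let $H=[m]\setminus G$, and split $u=(u_G,u_H)$ and $\ell=(\ell_G,\ell_H)$. The point $w'=w+v_G(u,\ell)$ does not depend on $\ell_H$. It agrees with $w$ in all positions whose first index lies in $H$. Hence
\[
w+v(u,\ell)=w'+v_H(u,\ell),\qquad \chi_{[m]}(u,\ell,w)=\chi_G(u,\ell,w)\,\chi_H(u,\ell,w').
\]

\emph{Case $|P|\leq g$.} For each triple $(u_H,\ell_G,w')$ define the linear form
\[
\varphi(u_H,\ell_G,w')=\sum_{\ell_H}\chi_H(u,\ell,w')\,y\big(\ell,w'+v_H(u,\ell)\big).
\]
The right side does not involve $u_G$. Since $P\subseteq G$, the value $Z(w+v_P(u,\ell))$ does not depend on $\ell_H$, and therefore
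\[
(T^Py)(u,w)=\sum_{\ell_G}\chi_G(u,\ell,w)\,Z\big(w+v_P(u,\ell)\big)\,\varphi\big(u_H,\ell_G,w+v_G(u,\ell)\big).
\]

\emph{Case $|P|>g$.} Now $w+v_P=w'+v_{P\setminus G}$ and $P\setminus G\subseteq H$. So the form
\[
\varphi(u_H,\ell_G,w')=\sum_{\ell_H}\chi_H(u,\ell,w')\,Z\big(w'+v_{P\setminus G}(u,\ell)\big)\,y\big(\ell,w'+v_H(u,\ell)\big)
\]
again does not involve $u_G$, and
\[
(T^Py)(u,w)=\sum_{\ell_G}\chi_G(u,\ell,w)\,\varphi\big(u_H,\ell_G,w+v_G(u,\ell)\big).
\]
In both cases there are $p^{m-g}s^g|W|$ forms, and each entry of $T^Py$ uses $s^g$ of them.
\end{proof}

\subsection{Removing the twist}
An input can be shifted in advance so that the twist cancels for one value of $u$, but it then meets only row $u$ of $Y$. We take one such input for each $u$ and encode them jointly with a Reed--Muller code. Each input can be recovered from $d$ disjoint small sets of code symbols, and a different row of $X$ can be used on each set.

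\begin{theorem}\label{thm:fact}
Fix an integer $\nu\geq1$. Let $1\leq r\leq d$ and $\lambda\in[0,1]$, and let $q$ be a prime with $d^{1/\nu}\leq q\leq2^{\nu+2}d^{1/\nu}$. There is $b\leq\mathrm{poly}(d)$ such that, for every $X\in\F_q^{d\times r}$, the matrix $I_b\otimes X$ has a $(t,N)$-factorization with
\[
t=\mathcal{O}\big(r^\lambda d^{5/\nu}\big),\qquad N=\mathcal{O}\big(b\,r^\lambda d^{1-\lambda+5/\nu}\big).
\]
It can be computed in $\mathrm{poly}(d)$ time. All constants depend only on $\nu$.
\end{theorem}
\begin{proof}
\emph{The code.} Let $\Omega=\F_q^{\nu+1}$, $a=\lfloor(q-2)/(\nu+1)\rfloor+1$ and $\Gamma=\{0,\dots,a-1\}^{\nu+1}\subseteq\Omega$. Since $a\geq(q-1)/(\nu+1)$, we have $|\Omega|\leq(2\nu+2)^{\nu+1}|\Gamma|$. Every function on $\Gamma$ is interpolated by a unique polynomial of degree less than $a$ in each variable. This polynomial depends linearly on the function and has total degree at most $q-2$.

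Since $q^\nu\geq d$, we can choose distinct $z_1,\dots,z_d\in\Omega$ with first coordinate $1$. For each $u$, the points $u+\tau z_j$ with $\tau\neq0$ and $j\in[d]$ are then all distinct.

\emph{The parameters.} Put
\[
p=2^\nu,\qquad m=\lceil\log_p|\Omega|\rceil,\qquad s=\lceil r^{1/m}\rceil,\qquad g=\lfloor\lambda m\rfloor .
\]
Then $d\leq|\Omega|\leq p^m=\mathcal{O}(d^{1+1/\nu})$, and so $2^m=\mathcal{O}(d^{2/\nu})$. Also $r\leq s^m\leq2^mr$ and $s\leq p$. It follows that
\begin{equation}\label{eq:params}
s^g\leq2^mr^\lambda,\qquad p^{m-g}=\mathcal{O}(d^{1-\lambda+1/\nu}),\qquad |W|\leq(2^m)^{p^2}\leq\mathrm{poly}(d).
\end{equation}
Identify $\Gamma$ with a subset of $[p]^m$. Pad $X$ with zero columns so that its columns are indexed by $[s]^m$. The extra columns are deleted from the right factor at the end. Let $b=|\Gamma||W|$.

\emph{The factorization.} An input of $I_b\otimes X$ consists of vectors $x_{u,w}$ for $u\in\Gamma$ and $w\in W$. The outputs are the entries $(Xx_{u,w})_j$. For $u\in\Gamma$ define an array $y_u$ by
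\[
y_u(\ell,w)=\big(x_{u,\,w+v(u,\ell)}\big)_\ell .
\]
Interpolate $u\mapsto y_u$ entry by entry. This gives an array $y_\omega$ for every $\omega\in\Omega$, which depends linearly on the input. For each $\omega$ define $Y^\omega\in\F_q^{[p]^m\times[s]^m}$ as follows. If $u\in\Gamma$ and $\omega=u+\tau z_j$ for some $\tau\neq0$ and $j\in[d]$, then row $u$ of $Y^\omega$ is row $j$ of $X$. Such a $j$ is unique. All other rows are zero.

Because $v(u,\ell)+v(u,\ell)=0$ in $W$, Lemma \ref{lem:line} gives
\begin{align*}
(Xx_{u,w})_j&=\sum_\ell X_{j,\ell}\;y_u\big(\ell,w+v(u,\ell)\big)\\
&=-\sum_{\tau\neq0}\sum_\ell X_{j,\ell}\;y_{u+\tau z_j}\big(\ell,w+v(u,\ell)\big)
=-\sum_{\omega\in\{u+\tau z_j\,:\,\tau\neq0\}}\big(T_{Y^\omega}y_\omega\big)(u,w).
\end{align*}
Apply Lemma \ref{lem:twist} to each $T_{Y^\omega}$. In total there are $|\Omega|\,2^mp^{m-g}s^g|W|$ linear forms in the input, and each output uses at most $(q-1)2^ms^g$ of them. The stated bounds follow from \eqref{eq:params} and $|\Omega||W|=\mathcal{O}(b)$. All index sets have size $\mathrm{poly}(d)$ and all coefficients are explicit, which proves the bound on the construction time.
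\end{proof}

\subsection{The multiplication algorithm}
Algorithm \ref{alg:product} treats $0/1$ matrices. The general case reduces to it bit by bit.

\begin{algorithm}[htb]
\caption{TallProduct$(A,X,\lambda)$}\label{alg:product}
\begin{algorithmic}[1]
\Require $A\in\{0,1\}^{n\times d}$, $X\in\{0,1\}^{d\times r}$ with $r\leq d$, $\lambda\in[0,1]$.
\Ensure $AX$.
\State Set $\nu=\lceil15/\delta\rceil$.
\For{each of the first $\nu+1$ primes $q>\lceil d^{1/\nu}\rceil$}
\State Compute $I_b\otimes X=QF$ over $\F_q$ by Theorem \ref{thm:fact}. \Comment{$\mathrm{poly}(d)$}
\State Form $\hat A$ by concatenating the rows of $A$ in groups of $b$, padding the last with zeros.
\State Compute $B=\hat AQ \bmod q$, one nonzero of $\hat A$ at a time. \Comment{$\nnz(A)t+\lceil n/b\rceil N$}
\State Compute $BF\bmod q$ by Lemma \ref{lem:LR}, and reshape it to $AX\bmod q$.
\EndFor
\State \Return $AX$, recovered by Chinese remaindering.
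\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:product}
Let $A\in\mathbb{Z}^{n\times d}$ and $X\in\mathbb{Z}^{d\times r}$, with $r\leq d$, have entries of absolute value less than $2^\beta$. For every $\lambda\in[0,1]$, the product $AX$ and its squared row norms can be computed deterministically in
\[
\mathcal{O}\Big(\beta^2\big(d^\delta r^\lambda(\nnz(A)+nd^{1-\lambda})+\mathrm{poly}(d)\big)\Big)
\]
operations. For $\lambda=1-\alpha$ this is $\mathcal{O}\big(\beta^2(\nnz(A)\,r^{1-\alpha}d^\delta+\mathrm{poly}(d))\big)$.
\end{theorem}
\begin{proof}
Splitting $A$ and $X$ by sign and binary digit gives $4\beta^2$ products of $0/1$ matrices. Each left factor has at most $\nnz(A)$ nonzeros. Since $r\leq r^\lambda d^{1-\lambda}$, recombining the products and taking row norms is within the bound. It remains to analyze Algorithm \ref{alg:product}.

By Bertrand's postulate its primes are at most $2^{\nu+1}\lceil d^{1/\nu}\rceil\leq2^{\nu+2}d^{1/\nu}$, so Theorem \ref{thm:fact} applies. Their product exceeds $d$, and the entries of a product of $0/1$ matrices lie in $\{0,\dots,d\}$. The output is therefore correct.

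We have $t=\mathcal{O}(r^\lambda d^{\delta/3})$ and $N=\mathcal{O}(b\,r^\lambda d^{1-\lambda+\delta/3})$. By padding we may assume that $N\geq br$, so that $F$ fits in an $N\times N$ matrix. Since $N\leq\mathrm{poly}(d)$, there is a constant $\eta>0$ with $N^\eta\leq d^{\delta/3}$. By Lemma \ref{lem:LR}, the product $BF$ can be computed over the integers in
\[
\mathcal{O}\big(\lceil n/b\rceil N^{1+\eta}\big)+\mathrm{poly}(d)=\mathcal{O}\big(n\,r^\lambda d^{1-\lambda+2\delta/3}\big)+\mathrm{poly}(d)
\]
operations. Forming $B$ takes $\mathcal{O}(\nnz(A)t+\lceil n/b\rceil N)$ operations modulo $q$. Every integer that is reduced modulo $q$ is at most $\mathrm{poly}(d)$, so a reduction costs $\mathcal{O}(\log d)=\mathcal{O}(d^{\delta/3})$. Adding these costs proves the first bound. The second follows from $nd^\alpha=\nnz(A)$.
\end{proof}

\section{Leverage scores algorithms}\label{sec:ls}

From now on $A$ is a real matrix of arbitrary rank. By Lemma \ref{lem:LR}, the matrices $A^\top A$ and $A(A^\top A)^\dagger$, and hence the exact scores, can be computed in $\mathcal{O}(nd^{1+\delta})+\mathrm{poly}(d)$ operations. At $\epsilon=d^{-1/2}$ the cost of both algorithms below reaches $nd$, so we assume that $d^{-1/2}\leq\epsilon<1$.

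\subsection{Relative error on every row}
Algorithm \ref{alg:all} is the method of \cite{CW,DMMW}, with its last product computed in fixed point by Theorem \ref{thm:product}. To \emph{truncate} an array to $\beta$ bits means to round each entry towards zero, to a multiple of $2^{-\beta}$ times the largest absolute value in the array. This creates no new nonzeros and costs $\mathcal{O}(\beta)$ operations per entry.

\begin{algorithm}[htb]
\caption{LS-AllRows$(A,\epsilon)$}\label{alg:all}
\begin{algorithmic}[1]
\Require $A\in\R^{n\times d}$, $\epsilon\in[d^{-1/2},1)$.
\Ensure Estimates $\tilde\theta_i$, $i\in[n]$.
\State Draw a CountSketch $S$ with $M=\lceil2560\,d^2/\epsilon^2\rceil$ rows.
\State Draw $\Pi\in\R^{M\times r}$ as in Lemma \ref{lem:JL} with $\eta=\epsilon/8$.
\State Compute $X=(SA)^\dagger\Pi$. \Comment{$\nnz(A)+\mathrm{poly}(d)\log n$}
\State Let $\beta\geq1$ be the least integer with $2^\beta\geq32\sqrt{dr}\,\|A\|_F\|X\|_F/\epsilon$.
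\State Truncate $X$, and separately each row of $A$, to $\beta$ bits, obtaining $X'$ and $A'$.
\State Compute $A'X'$ by Theorem \ref{thm:product}, at most $\epsilon^{-2}$ columns at a time.
\State \Return $\tilde\theta_i=\|e_i^\top A'X'\|^2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:all}
With probability at least $0.9$, Algorithm \ref{alg:all} returns values with $|\tilde\theta_i-\theta_i|\leq\epsilon\theta_i$ for all $i\in[n]$, and its number of operations is
\[
\mathcal{O}\Big(\big(\nnz(A)\,\epsilon^{-2(1-\alpha)}d^\delta+\mathrm{poly}(d)\big)\log^3(n\kappa)\Big).
\]
\end{theorem}
\begin{proof}
By \eqref{eq:ose}, $\|\Delta\|\leq\epsilon/8$ with probability at least $0.95$. In that case \eqref{eq:pinv} gives $\|a_i^\top(SA)^\dagger\|^2=u_i^\top(I+\Delta)^{-1}u_i$, so $\|a_i^\top(SA)^\dagger\|$ is within a factor $1\pm\epsilon/8$ of $\sqrt{\theta_i}$. Together with Lemma \ref{lem:JL}, with probability at least $0.9$ we have for all $i$
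\[
(1-\epsilon/8)^2\sqrt{\theta_i}\leq\|a_i^\top X\|\leq(1+\epsilon/8)^2\sqrt{\theta_i}.
\]
The truncations satisfy $\|a_i-a_i'\|\leq2^{-\beta}\sqrt d\,\|a_i\|$, $\|a_i'\|\leq\|a_i\|$ and $\|X-X'\|_F\leq2^{-\beta}\sqrt{dr}\,\|X\|_F$. Since $\|a_i\|\leq\|A\|_F\sqrt{\theta_i}$,
\[
\|a_i'^\top X'-a_i^\top X\|\leq2^{1-\beta}\sqrt{dr}\,\|a_i\|\|X\|_F\leq\frac{\epsilon}{16}\sqrt{\theta_i}.
\]
Hence $\tilde\theta_i^{1/2}$ is within a factor $1\pm\epsilon/3$ of $\theta_i^{1/2}$, and squaring proves the error bound.

On the same event, $\|X\|_F\leq\|(SA)^\dagger\|\|\Pi\|_F\leq2\sqrt M\|A^\dagger\|$, so $\beta=\mathcal{O}(\log(n\kappa))$. Up to a scaling of $X'$ and of the rows of $A'$, both are integer matrices with $(\beta+1)$-bit entries. There are $\mathcal{O}(\log n)$ blocks, each of at most $\epsilon^{-2}\leq d$ columns. Theorem \ref{thm:product} with $\lambda=1-\alpha$ gives the running time.
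\end{proof}

\subsection{The diagonal of the sketched hat matrix}
The second algorithm replaces the row norms of $A(SA)^\dagger$ by the diagonal of the oblique projector $A(SA)^\dagger S$:
\begin{equation}\label{eq:est}
\hat\theta_i=e_i^\top A(SA)^\dagger Se_i=\xi_i\,a_i^\top(SA)^\dagger e_{h(i)} .
\end{equation}
Once $(SA)^\dagger$ is known, this is one sparse inner product per row. Accuracy is gained by adding rows to $S$, which does not change the cost per nonzero.

\begin{lemma}\label{lem:diag}
Let $S$ be a CountSketch with $M\geq k^2$ rows. For every $i\in[n]$ and $\zeta>0$,
\[
\mathbb{P}\left[|\hat\theta_i-\theta_i|>\zeta\sqrt{\theta_i/M}\right]\leq\frac{11}{\zeta}+\frac{8k^2}{M}.
\]
\end{lemma}
\begin{proof}
Write $u=u_i$, $\theta=\theta_i\leq1$ and $f=U^\top(S^\top S-I)e_i$. By \eqref{eq:ose}, $\|\Delta\|\leq1/2$ except with probability $8k^2/M$. In that case $J=(I+\Delta)^{-1}$ has norm at most $2$, and \eqref{eq:pinv} gives $\hat\theta_i=u^\top J(u+f)$. From $J=I-\Delta+\Delta J\Delta$ and $J=I-\Delta J$ we get
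\[
\hat\theta_i-\theta=-u^\top\Delta u+(\Delta u)^\top J\Delta u+u^\top f-(\Delta u)^\top Jf .
\]
Thus $|\hat\theta_i-\theta|\leq\Phi$, where
\[
\Phi=|u^\top\Delta u|+|u^\top f|+2\|\Delta u\|^2+2\|\Delta u\|\|f\| .
\]
Since $\|Uu\|^2=\theta$ and $\|U\|_F^2=k$, Lemma \ref{lem:moment} gives, without any conditioning,
\[
\E(u^\top\Delta u)^2\leq\frac{2\theta^2}{M},\quad
\E(u^\top f)^2\leq\frac{2\theta}{M},\quad
\E\|\Delta u\|^2\leq\frac{2k\theta}{M},\quad
\E\|f\|^2\leq\frac{2k}{M}.
\]
By the Cauchy--Schwarz inequality,
\[
\E\Phi\leq\left(2\sqrt2+8k/\sqrt M\right)\sqrt{\theta/M}\leq11\sqrt{\theta/M}.
\]
Markov's inequality completes the proof.
\end{proof}

As in \cite{CW,NN,SG}, Algorithm \ref{alg:diag} first passes to a maximal set of independent columns. This leaves the scores unchanged and replaces $d$ by $k$ in the dense part of the work.

\begin{algorithm}[htb]
\caption{LS-HatDiagonal$(A,\epsilon,\gamma)$}\label{alg:diag}
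\begin{algorithmic}[1]
\Require $A\in\R^{n\times d}$, $\epsilon\in[d^{-1/2},1)$, $\gamma\in(0,1]$.
\Ensure Estimates $\tilde\theta_i$, $i\in[n]$.
\State Let $R$ be the least odd integer with $R\geq12/\gamma$.
\State Compute $SA$ for $R$ independent CountSketches with $\lceil8n^\gamma d^2\rceil$ rows.
\State Let $\mathcal{K}$ index a maximal set of independent columns of a sketch of largest rank.
\State Set $k=|\mathcal{K}|$, $\mu=\max\{k^2,\,n/(\epsilon^2k)\}$ and $M=\lceil48^2n^\gamma\mu\rceil$. (Stop if $k=0$.)
\State Evaluate \eqref{eq:est} on $A_{:,\mathcal{K}}$ for $R$ new independent CountSketches with $M$ rows.
\State \Return the median $\tilde\theta_i$ of the $R$ values obtained for row $i$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:diag}
With probability at least $1-1/n$, Algorithm \ref{alg:diag} returns values with
\[
|\tilde\theta_i-\theta_i|\leq\epsilon\sqrt{\theta_i\,k/n}\qquad\text{for all }i\in[n].
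\]
It uses $\mathcal{O}\big(\gamma^{-1}(\nnz(A)+n^{1+\gamma}k^\delta\epsilon^{-2}+n^\gamma\mathrm{poly}(d))\big)$ operations. In particular, the guarantee can be attained in $\mathcal{O}(\nnz(A)+n^{1+\delta}\epsilon^{-2})+\mathrm{poly}(d)$ operations.
\end{theorem}
\begin{proof}
By \eqref{eq:ose} with $\eta=1/2$, each sketch in step 2 has the rank of $A$ except with probability $n^{-\gamma}$. Columns that are independent in $SA$ are independent in $A$. So $A_{:,\mathcal{K}}$ has the same range as $A$ except with probability $n^{-\gamma R}\leq n^{-12}$. Assume that it does.

Apply Lemma \ref{lem:diag} with $\zeta=\sqrt{M/\mu}\geq48n^{\gamma/2}$. A single value for row $i$ has error greater than $\sqrt{\theta_i/\mu}$ with probability at most
\[
11/\zeta+8/\zeta^2\leq12/\zeta\leq n^{-\gamma/2}/4 .
\]
The median has such an error only if more than half of the values do. This has probability at most $2^R(n^{-\gamma/2}/4)^{R/2}=n^{-\gamma R/4}\leq n^{-3}$. The total failure probability is at most $n^{-2}+n^{-12}\leq1/n$, and $\sqrt{\theta_i/\mu}\leq\epsilon\sqrt{\theta_ik/n}$.

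Steps 2 and 3 cost $\mathcal{O}(\nnz(A))+n^\gamma\mathrm{poly}(d)$ per sketch. In step 5 put $\tilde A=SA_{:,\mathcal{K}}$. By Lemma \ref{lem:LR}, forming $\tilde A^\dagger=(\tilde A^\top\tilde A)^\dagger\tilde A^\top$ costs
\[
\mathcal{O}(Mk^{1+\delta})+\mathrm{poly}(d)=\mathcal{O}(n^{1+\gamma}k^\delta\epsilon^{-2})+n^\gamma\mathrm{poly}(d).
\]
The sketch and the inner products cost $\mathcal{O}(\nnz(A)+Mk)$, and all medians together cost $\mathcal{O}(Rn)$. This proves the first bound. For the last claim, use it with $\delta/2$ in place of $\delta$ and with $\gamma=\delta/2$, and note that $n^\gamma x\leq n+x^2$ for all $x\geq0$.
\end{proof}

\subsection{Overall evaluation}
If the rows have at least $n^\delta\epsilon^{-2}$ nonzeros on average and $n\geq\mathrm{poly}(d)$, Algorithm \ref{alg:diag} runs in $\mathcal{O}(\nnz(A))$ time, which is optimal. Its guarantee becomes weak, in relative terms, only for scores far below the average.

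Such scores carry the full difficulty of the row norms problem. Take any invertible $B\in\R^{d\times d}$ and append the rows of $\tau B^{-1}$ to $A$. As $\tau\to\infty$, the scores of the original rows satisfy $\tau^2\theta_i\to\|a_i^\top B\|^2$. Relative error on every row therefore includes estimating the row norms of $AB$ for an arbitrary $B$. Algorithm \ref{alg:all} addresses this case.

\section{Related work}

The use of two sketches for leverage scores is due to Drineas et al.\ \cite{DMMW}, and the versions for sparse input are in \cite{CW,NN}. Chepurko et al.\ \cite{CCKW} sample rows by leverage with a constant cost per nonzero, using estimates that are accurate only to a factor $n^\gamma$ on most rows. Sobczyk and Luisier \cite{SL} reduce the number of matrix-vector products needed for row norms under spectral decay or an aggregate error measure. Woodruff and Yasuda \cite{WY} apply rectangular matrix multiplication to the last product when $A$ is dense.

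Alman and Vassilevska Williams \cite{AV} showed that selected entries of a thin product can be computed polynomially faster than by either the sparse or the dense method. Their work was simplified in \cite{KL} and extended in \cite{ANV,Maj}. The paper \cite{ANV} also treats the transposed problem, that of multiplying a sparse by a dense matrix. The division in Lemma \ref{lem:twist} between stored products and products formed on demand follows the pattern of these algorithms. The cancellation in \eqref{eq:diff} is in the tradition of Pan's trilinear aggregation \cite{Pan}; see also \cite{BG}.

The use of disjoint recovery sets in a Reed--Muller code is familiar from batch codes \cite{IKOS}. Its role in Theorem \ref{thm:fact}, where it separates maps that share one input, was suggested by the Fourier separation step in the proof that $\omega\leq9/4$ \cite{OAI}. Local decoding makes this step sparse.

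The estimator \eqref{eq:est} is a probing estimator for a diagonal in the sense of \cite{BKS,TS}, with the rows of a CountSketch as probes. The projector $A(SA)^\dagger S$ appears in the statistical analysis of sketched regression \cite{RM}.

\section{Conclusions}

For tall matrices, the term $\nnz(A)r$ in \eqref{eq:curse} can be replaced by the geometric interpolation \eqref{eq:main} between $\nnz(A)$ and $nd$. For scores of at least average size, a constant number of operations per nonzero suffices, with $\epsilon$ entering only the cost per row.

The results are asymptotic. The degree of $\mathrm{poly}(d)$ in Theorem \ref{thm:product} is exponential in $1/\delta$, and we make no claim of practical speed. We have not improved the cost of exact scores, and we have no matching lower bound for \eqref{eq:main} when $0<\alpha,\rho<1$. It would also be interesting to obtain \eqref{eq:main} in exact real arithmetic, which would remove $\kappa$ from Theorem \ref{thm:all}. Lemma \ref{lem:twist} holds over every field, so only a real substitute for the code in Theorem \ref{thm:fact} is missing.

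\end{document}
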